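# Escaping Kernel Fixed Points: The Deep Limit of Wide GELU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-layer perceptron (MLP) that is made infinitely wide and then infinitely deep at a fixed signal norm forgets its input. Its prior becomes a random constant, possibly with added white noise. We show that for GELU and Swish networks at the norm-preserving initialisation, this is an artefact of the order of the limits. A network of width $n$ first collapses to a constant plus white noise, as its kernel predicts. At a depth of order $\log n$ it recovers the geometry of its inputs. From there until depth $(2-\varepsilon)^n$, its output, divided by a scalar, converges to a Gaussian multiple of a rectified Gaussian process. For leaky versions of these activations the depth may be arbitrarily large. We compute the covariance of the latent process and show that its Sobolev smoothness is $2\log\lambda_1/\log\lambda_3$, where $\lambda_1,\lambda_3$ are eigenvalues of the linearised kernel recursion. Bayesian regression with the limiting network is consistent for every continuous target.

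## 1 Background — Wide networks and their random kernels

At fixed depth, wide MLPs converge to Gaussian processes (GPs) (Neal 1995; Lee et al. 2018; Matthews et al. 2018). We review this limit in a form that keeps track of finite width. Let $d\ge2$ and $\mathcal X=\{x\in\mathbb R^d:\|x\|=r\}$. A bias-free MLP of width $n$, depth $L$ and Lipschitz activation $\psi$ is
$$
\mathbf h_0(x)=\sigma_wx,\qquad \mathbf h_l(x)=\frac{\sigma_w}{\sqrt n}\,\psi\big(W_l\mathbf h_{l-1}(x)\big)\in\mathbb R^n,\qquad f_L(x)=\mathbf w^\top\mathbf h_L(x),
$$
where all entries of $W_1,W_2,\dots$ and $\mathbf w$ are independent standard Gaussians. Let $\mathcal F_l$ be the $\sigma$-algebra generated by $W_1,\dots,W_l$.

**Definition 1.** The *random kernel* in layer $l$ is $K_l(x,x')=\mathbf h_l(x)^\top\mathbf h_l(x')$. We write $q_l(x)=K_l(x,x)$, and $\rho_l(x,x')$ for the cosine of the angle between $\mathbf h_l(x)$ and $\mathbf h_l(x')$ (zero if either vanishes). The *state* of a pair of inputs is $\mathbf s_l=(q_l(x),q_l(x'),\rho_l(x,x'))$.

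Given $\mathcal F_L$, the output is a centred GP with covariance $K_L$. As $n\to\infty$ with $l$ fixed, $\mathbf s_l$ converges in probability to the $l$th iterate $\mathbf g^{\circ l}(\mathbf s_0)$, where $\mathbf g(q,q',\rho)=(V(q),V(q'),g_3(q,q',\rho))$ and
$$
V(q)=\sigma_w^2\,\mathbb E\,\psi(\sqrt qZ_1)^2,\qquad g_3(q,q',\rho)=\frac{\sigma_w^2\,\mathbb E[\psi(\sqrt qZ_1)\psi(\sqrt{q'}Z_2)]}{\sqrt{V(q)V(q')}} .
$$
Here $Z_1,Z_2$ are standard Gaussians with correlation $\rho$. For $q,q'>0$ the map $\mathbf g$ is continuous, and it is real analytic where $|\rho|<1$. Tsuchida et al. (2021, Theorem 6) give
$$
V'(q)=\frac{\sigma_w^2}{2q}\mathbb E[(Z_1^2-1)\psi(\sqrt qZ_1)^2],\qquad
\frac{\partial g_3}{\partial\rho}=\frac{\sigma_w^2\sqrt{qq'}}{\sqrt{V(q)V(q')}}\,\mathbb E[\psi'(\sqrt qZ_1)\psi'(\sqrt{q'}Z_2)]. \tag{1}
$$
We use their *norm-preserving* initialisation, in which $\sigma_w$ is chosen so that $q_*=\sigma_w^2r^2$ satisfies $V(q_*)=q_*$. Put
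$$
\kappa=g_3(q_*,q_*,\cdot),\qquad \lambda_1=V'(q_*),\qquad \lambda_3=\kappa'(1).
$$

**Definition 2.** A random function $f$ on $\mathcal X$ is *degenerate* if, for each $m$, the law of $(f(x_1),\dots,f(x_m))$ is the same for all choices of distinct inputs.

A degenerate prior gives the same posterior prediction at every unseen input. Below, depths depend on $n$, limits are taken as $n\to\infty$, and $\Rightarrow$ denotes convergence in distribution, jointly over any finite set of inputs. Constants $C$ may change from line to line but do not depend on width or depth.

## 2 Contributions and motivation

We make two contributions.

1. We find the joint depth and width limit of GELU and Swish MLPs (Theorems 6 and 7). Past a depth of order $\log n$ it is a rectified GP, which is neither Gaussian nor degenerate. The same limit holds whether the depth is much smaller than, proportional to, or exponential in the width.
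2. We show that this limit is a usable prior. We determine the exact smoothness of its latent process and prove posterior consistency (Propositions 12 and 13).

### 2.1 Motivation for studying finite width

Tsuchida et al. (2021) ask whether a good choice of activation can save a deep prior from degeneracy. They prove that infinitely deep leaky ReLU priors are constant on spheres. They also observe that the GELU and ELU kernels have a second fixed point, and that simulated networks reproduce it. A second fixed point does not remove the degeneracy, since it attracts every pair of distinct inputs (Lemma 3). Their question therefore remains: can a plain MLP of this kind have an informative deep limit?

The informative deep limits that we know of reinject the input (Duvenaud et al. 2014), scale down residual branches (Hayou et al. 2021), or make most layers nearly linear. The last can be done by shaping the activation (Martens et al. 2021; Li, Nica, and Roy 2022) or by letting the signal vanish (Roberts, Yaida, and Hanin 2022). For compositions of GPs, Kozdoba and Mannor (2026) obtain a non-constant, non-Gaussian deep limit. That limit is exchangeable, and so is still degenerate in the sense of Definition 2.

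The mechanism in this paper is different. The early layers leave input-dependent fluctuations of size $n^{-1/2}$ in the signal norms. When $\lambda_1>1$ these grow, while the angles forget the input. Norms that start above $q_*$ eventually become so large that the activation acts as a ReLU. The angles between those signals then collapse, and this collapse protects the ratios of their norms from all later noise.

### 2.2 Gated activation functions

Throughout, $\psi(z)=z\,p(z)$ is Lipschitz, and the *gate* $p:\mathbb R\to[0,1]$ is Lipschitz, non-decreasing and non-constant. The GELU has the standard Gaussian CDF $\Phi$ as its gate, and Swish has the logistic function. The ELU has $p(z)=(e^z-1)/z$ for $z<0$ and $p(z)=1$ otherwise. Such a $\psi$ is not even, odd or polynomial.

**Lemma 3.** *With $z\sim\mathcal N(0,q_*)$,*
$$
\lambda_1=1+\frac{\sigma_w^2}{q_*}\mathbb E[z^3p(z)p'(z)],\qquad \lambda_3=1+\sigma_w^2\,\mathbb E[z^2p'(z)^2]>1 .
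$$
*The map $\kappa$ has a fixed point $\rho_*\in[0,1)$, with $0\le\kappa'(\rho_*)<1$, that attracts all of $[-1,1)$.*

*Proof.* Differentiating $V(q)/q=\sigma_w^2\mathbb E[Z_1^2p(\sqrt qZ_1)^2]$ gives
$$
(V(q)/q)'=\sigma_w^2q^{-2}\,\mathbb E_{z\sim\mathcal N(0,q)}[z^3p(z)p'(z)], \tag{2}
$$
and hence $\lambda_1$. For $\lambda_3$, use (1), the identity $\psi'^2=(zp^2)'+z^2p'^2$, and Gaussian integration by parts.

By Mehler's formula, $\kappa$ is a probability generating function whose coefficients are proportional to the squared Hermite coefficients of $\psi(\sqrt{q_*}\,\cdot)$ (see Liang and Tran-Bach 2022). Infinitely many of them are positive, and both parities occur. Since $\kappa$ is strictly convex on $[0,1]$ and $\kappa'(1)>1$, the claim holds on $[0,1)$. It extends to $[-1,1)$ because $|\kappa(-1)|<1$ and $|\kappa^{\circ l}(\rho)-\kappa^{\circ l}(0)|\le\kappa^{\circ l}(|\rho|)-\kappa^{\circ l}(0)$. ∎

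Taking the width to infinity before the depth therefore gives the degenerate process
$$
f_{\rm deg}(x)=\sqrt{q_*\rho_*}\,\xi+\sqrt{q_*(1-\rho_*)}\,\xi_x,
$$
where $\xi$ and all the $\xi_x$ are independent standard Gaussians.

**Definition 4.** The activation $\psi$ is a *repelling rectifier* with slope $a\in[0,1)$ if $(V(q)/q)'>0$ for all $q>0$ and $\psi-\varphi$ is bounded, where $\varphi(z)=\max(z,az)$.

Suppose $p(z)+p(-z)$ is constant. Then $p'$ is even, so the expectation in (2) equals $\mathbb E[z^3(p(z)-p(0))p'(z)]>0$. Thus GELU and Swish are repelling rectifiers with slope $0$, and the leaky GELU $az+(1-a)z\Phi(z)$ is one with slope $a$. Every repelling rectifier has $\lambda_1>1$, and $V(q)/q$ increases to
$$
c=\sigma_w^2(1+a^2)/2>1,\qquad\text{with}\quad c-V(q)/q=O(q^{-1/2}).
$$

## 3 New limits

Assume $\lambda_1>1$. The limits are built from a latent GP and two functions of one variable.

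Let $\gamma(\rho)=\sigma_w^4\operatorname{Cov}\big(\psi(\sqrt{q_*}Z_1)^2,\psi(\sqrt{q_*}Z_2)^2\big)$. The *latent process* $G$ is the centred GP on $\mathcal X$ with covariance
$$
\Gamma(u)=\sum_{l=0}^\infty\lambda_1^{-2(l+1)}\,\gamma\big(\kappa^{\circ l}(u)\big),\qquad u=x^\top x'/r^2. \tag{3}
$$

Koenigs' theorem (Milnor 2006, Theorem 8.2) says that an analytic map is analytically conjugate to its linear part near a repelling fixed point. It provides an analytic function $\Psi$ near $0$ with
$$
\Psi(0)=q_*,\qquad\Psi'(0)=1,\qquad\Psi(\lambda_1t)=V(\Psi(t)).
$$
The last equation extends $\Psi$ to a positive function on $\mathbb R$.

**Lemma 5.** *For a repelling rectifier, $\Psi$ increases from $0$ to $\infty$, and $R_k(t)=\sqrt{c^{-k}\Psi(\lambda_1^kt)}$ decreases in $k$ to a continuous function $R$. This function vanishes on $(-\infty,0]$, is an increasing bijection of $[0,\infty)$, and satisfies $R(\lambda_1t)=\sqrt c\,R(t)$.*

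*Proof.* The map $V$ is increasing. Its orbits tend geometrically to $0$ below $q_*$ and to $\infty$ above $q_*$. This gives the claim about $\Psi$. With $y_j=\Psi(\lambda_1^jt)$ we have
$$
R_k(t)^2=\Psi(t)\prod_{j<k}\frac{V(y_j)}{cy_j}.
$$
Each factor lies in $(0,1)$ and increases with $t$. For $t\le0$ each is at most $1/c$. For $t>0$ the factors are $1-O(y_j^{-1/2})$, so the product converges locally uniformly to a positive limit. The scaling relation follows from the definition. Together with monotonicity, it gives continuity at $0$ and unboundedness. ∎

So $R$ is the rectified power $\max(t,0)^\alpha$, with $\alpha=\log c/(2\log\lambda_1)$, multiplied by a positive factor that is periodic in $\log t$.

We also need a normalising scalar. Let
$$
\ell=\Big\lfloor\frac{\log n}{2\log\lambda_1}\Big\rfloor .
$$
Place a fixed unit vector $\mathbf v_\ell$ in layer $\ell$, propagate it by $\mathbf v_l=\sigma_wn^{-1/2}\varphi(W_l\mathbf v_{l-1})$, and set $S_L=\|\mathbf v_L\|$. This scalar does not depend on the input. Quotients by $S_L$ are taken to be zero when $S_L=0$.

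**Theorem 6 (The deep limit).** *Let $\psi$ be a repelling rectifier with slope $a$, and let $L-\ell\to\infty$. If $a=0$, assume also that $L\le b^n$ for some $b<2$. Along any sequence of widths with $\lambda_1^\ell/\sqrt n\to\tau$,*
$$
\frac{f_L(x)}{S_L}\Rightarrow\xi\,R\big(\tau G(x)\big),\qquad \frac{K_L(x,x')}{S_L^2}\Rightarrow R\big(\tau G(x)\big)R\big(\tau G(x')\big),
$$
*where $\xi$ is a standard Gaussian independent of $G$. If $L=o(n)$, then $S_L$ may be replaced by $c^{(L-\ell)/2}$.*

The parameter $\tau\in[1/\lambda_1,1]$ only records the rounding in $\ell$, and every sequence of widths has a subsequence of the required kind. For $a>0$ the depth may grow arbitrarily fast. For $a=0$ the base $2$ cannot be exceeded in this statement, since each layer sends $\mathbf v_l$ to zero with probability $2^{-n}$.

The next theorem describes the passage from $f_{\rm deg}$ to this limit.

**Theorem 7 (Leaving the fixed point).** *Let $\lambda_1>1$. There is a continuous function $\varrho:\mathbb R^2\to[-1,1]$, with $\varrho(0,0)=\rho_*$, such that if $L\to\infty$ and $\lambda_1^L/\sqrt n\to t\in[0,\infty)$, then jointly*
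$$
q_L(x)\Rightarrow\Psi\big(tG(x)\big),\qquad \rho_L(x,x')\Rightarrow\varrho\big(tG(x),tG(x')\big)\quad(x\ne x').
$$
*In particular, $f_L\Rightarrow f_{\rm deg}$ when $t=0$.*

The proof is in Appendix A. A wide GELU network thus passes through four regimes.

| Depth | Limiting prior |
|---|---|
| $L$ fixed | GP with kernel $q_*\kappa^{\circ L}$ |
| $L\to\infty$, $L-\ell\to-\infty$ | constant plus white noise |
| $L-\ell$ bounded | mixture of GPs, with kernel determined by $G$ |
| $L-\ell\to\infty$, $L\le b^n$ | $\xi R(\tau G)$, after dividing by $S_L$ |

## 4 Fixed point analysis at finite width

We first treat the layers in which the norms stay near $q_*$ (§4.1). We then prove Theorem 6 (§4.2) and study the prior that it produces (§4.3).

### 4.1 Warm-up — norms that stay near the fixed point

Given $\mathcal F_l$, each entry of $K_{l+1}$ is an average of $n$ independent sub-exponential variables. By Bernstein's inequality, for each compact $\mathcal Q\subset(0,\infty)$ and $\varepsilon>0$ there is $c_1>0$ such that
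$$
\mathbb P\big(\|\mathbf s_{l+1}-\mathbf g(\mathbf s_l)\|>\varepsilon\mid\mathcal F_l\big)\le6e^{-c_1n}\quad\text{whenever }q_l(x),q_l(x')\in\mathcal Q. \tag{4}
$$
Since $0\le\kappa'(\rho_*)<1$, for every sufficiently small closed interval $I$ centred at $\rho_*$ there is $\delta>0$ with the following trapping property.

**(T)** If $|q-q_*|,|q'-q_*|\le\delta$, then $g_3(q,q',\cdot)$ is $1$-Lipschitz on $I$ and maps $I$ into its interior.

The two results of this subsection are standard stability arguments.

**Lemma 8.** *Let $x\neq x'$, $J\to\infty$ and $\log J=o(n)$. If $\max_{l\le J}|q_l-q_*|\to0$ in probability at both inputs, then $\rho_J(x,x')\to\rho_*$ in probability.*

*Proof.* Fix $I$. By Lemma 3 there is a fixed layer in which $\rho_l\in I$ with probability tending to one. While both squared norms are within $\delta$ of $q_*$, (T), compactness and (4) bound the probability of leaving $I$ in one step by $6e^{-c_1n}$. Take a union bound. ∎

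**Corollary 9.** *If $\lambda_1<1$, $L\to\infty$ and $\log L=o(n)$, then $f_L\Rightarrow f_{\rm deg}$.*

*Proof.* By (1), $\lambda_1\ge-1/2$. Hence $V$ maps each small closed interval centred at $q_*$ into its interior. By (4) and a union bound, the hypothesis of Lemma 8 holds. ∎

### 4.2 Amplification and freezing

The first step identifies the fluctuations that are amplified. It is proved in Appendix A.

**Proposition 10 (Amplification).** *Let $\lambda_1>1$, $J\to\infty$ and $\lambda_1^J/\sqrt n\to0$. Then $\max_{l\le J}|q_l(x)-q_*|\to0$ in probability, and*
$$
\sqrt n\,\lambda_1^{-J}\big(q_J(x)-q_*\big)\Rightarrow G(x).
$$

The second step shows that a large signal eventually differs from a reference signal only by its initial norm. The logarithm of each norm behaves like a random walk with step variance of order $1/n$. Concentration of the individual norms is therefore of no use beyond depth $n$, and we must control their ratio directly.

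**Proposition 11 (Freezing).** *Let $\psi$ be a repelling rectifier with slope $a$. Let $J\to\infty$, with $J\le b^n$ for some $b<2$ if $a=0$. Starting from deterministic $\mathbf h_0,\mathbf v_0\in\mathbb R^n$, use the same independent $n\times n$ standard Gaussian matrices to define*
$$
\mathbf h_j=\sigma_wn^{-1/2}\psi(W_j\mathbf h_{j-1}),\qquad\mathbf v_j=\sigma_wn^{-1/2}\varphi(W_j\mathbf v_{j-1}).
$$
*If $\|\mathbf v_0\|=1$, then $\|\mathbf v_J\|\to\infty$ in probability. Moreover, there is $C$ such that for every $M\ge C$,*
$$
\limsup_{n\to\infty}\ \sup_{\|\mathbf h_0\|\ge M,\ \|\mathbf v_0\|=1}\mathbb P\left(\Big\|\frac{\mathbf h_J}{\|\mathbf h_0\|}-\mathbf v_J\Big\|\ge\frac{C}{\sqrt M}\|\mathbf v_J\|\right)\le\frac CM .
$$

The proof is in Appendix B.

*Proof of Theorem 6.* Fix $k$ and put $U_{n,k}(x)=\|\mathbf h_{\ell+k}(x)\|/S_{\ell+k}$. The law of large numbers gives $S_{\ell+k}^2\to c^k$. Theorem 7 with $t=\lambda_1^k\tau$ then gives
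$$
q_{\ell+k}(x)\Rightarrow\Psi(\lambda_1^k\tau G(x)),\qquad U_{n,k}(x)\Rightarrow R_k(\tau G(x)). \tag{5}
$$
We claim that for each $x$ and $\varepsilon>0$,
$$
\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P\big(\|\mathbf h_L(x)-U_{n,k}(x)\mathbf v_L\|\ge\varepsilon S_L\big)=0. \tag{6}
$$
Fix a large $M$. Since $G(x)\ne0$ almost surely, $\Psi(\lambda_1^k\tau G(x))$ tends to $0$ or $\infty$ as $k\to\infty$. So, outside an event whose probability vanishes in the iterated limit, one of two cases holds.

*Case 1: $\|\mathbf h_{\ell+k}(x)\|\ge M$.* Condition on $\mathcal F_{\ell+k}$ and apply Proposition 11 to $\mathbf h_{\ell+k}(x)$ and $\mathbf v_{\ell+k}/S_{\ell+k}$. Except with probability $C/M+o(1)$, the norm in (6) is less than $CM^{-1/2}U_{n,k}(x)S_L$. The limits of $U_{n,k}(x)$ in (5) are tight uniformly in $k$, because $R_k\le R_0$.

*Case 2: $\|\mathbf h_{\ell+k}(x)\|\le1/M$.* We have $V(q)\le q$ on $[0,q_*]$. Hence $q_l(x)$, for $l\ge\ell+k$ and stopped when it first exceeds $q_*$, is a non-negative supermartingale. It never exceeds $q_*$, except with probability at most $1/(M^2q_*)$. Since $S_L\to\infty$ in probability, the norm in (6) divided by $S_L$ is then at most $1/M+o_{\mathbb P}(1)$.

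Letting $M\to\infty$ proves (6). With probability tending to one $S_L>0$, and then $\mathbf w^\top\mathbf v_L/S_L$ is a standard Gaussian given $\mathcal F_L$. Both limits now follow from (5), (6) and $R_k\to R$, by letting first $n$ and then $k$ tend to infinity.

Finally, $S_L^2/c^{L-\ell}$ is distributed as a product of $L-\ell$ independent variables with mean $1$ and variance $O(1/n)$. Its variance tends to zero when $L=o(n)$. ∎

### 4.3 Non-degenerate priors and posteriors

We start with the latent process.

**Proposition 12.** *Let $\lambda_1>1$ and $\nu=2\log\lambda_1/\log\lambda_3$.*

1. *$G$ has a continuous version, whose law has full support in $C(\mathcal X)$.*
2. *Suppose $\psi$ is smooth with polynomially bounded derivatives, as GELU and Swish are. Then almost surely $G$ belongs to the Sobolev space $H^s(\mathcal X)$ if and only if $s<\nu$.*

A continuous degenerate process is constant, so the limit in Theorem 6 is not degenerate. Its latent process has finite smoothness, although every network in the sequence is infinitely differentiable.

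We next turn to inference. Add an independent output bias $\xi_0\sim\mathcal N(0,1)$, and use $F_n=\xi_0+f_L/S_L$ as a prior. When $L=o(n)$ we may use the deterministic normalisation, and then $F_n$ is an ordinary Bayesian MLP with independent Gaussian parameters.

**Proposition 13.** *Assume the setting of Theorem 6. Let $f^\circ\in C(\mathcal X)$ and let $Q$ be any probability measure on $\mathcal X$. Let $\mathcal D_m$ consist of $m$ independent observations $x_i\sim Q$, $y_i\sim\mathcal N(f^\circ(x_i),\sigma^2)$, with $\sigma>0$ known. Then almost surely*
$$
\lim_{m\to\infty}\lim_{n\to\infty}\mathbb E\Big[\int\min\{1,|F_n-f^\circ|^2\}\,dQ\ \Big|\ \mathcal D_m\Big]=0,
$$
*where the expectation is under the posterior.*

Both propositions are proved in Appendix C.

#### Example, ELU

The ELU gate has $z^3p(z)p'(z)\le0$, with strict inequality for $z<0$. So $\lambda_1<1$, and Corollary 9 applies. Finite width does not rescue the ELU prior at any subexponential depth.

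#### Example, GELU

The kernel derived by Tsuchida et al. (2021) gives
$$
\frac{V(q)}{\sigma_w^2q}=\frac14+\frac1{2\pi}\arcsin\frac q{1+q}+\frac{q}{\pi(1+q)\sqrt{1+2q}} .
$$
Differentiating this and using Lemma 3,
$$
\lambda_3=1+\frac{\sigma_w^2q_*}{2\pi(1+2q_*)^{3/2}},\qquad\lambda_1=1+(\lambda_3-1)\frac{3+5q_*}{(1+q_*)^2}.
$$
For $r=1$ we find $\sigma_w\approx1.47$, $\lambda_1\approx1.084$, $\lambda_3\approx1.060$ and $\nu\approx2.7$. At width $3000$, $\ell$ is about $50$. The formulas also show that $\nu\to6$ as $r\to0$ and $\nu\to0$ as $r\to\infty$. The input radius therefore acts as a smoothness hyperparameter, and can produce any $\nu\in(0,6)$.

## 5 Extension to inputs near the sphere

The input norms need not be tuned exactly. Deviations of order $n^{-1/2}$ supply a mean function.

**Corollary 14.** *Let $\mu:\mathcal X\to\mathbb R$, and replace each input $x$ by $(1+\mu(x)/(q_*\sqrt n))^{1/2}x$. Then Theorems 6 and 7 hold with $G+\mu$ in place of $G$.*

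*Proof.* The initial angles are unchanged and $q_0(x)=q_*+\mu(x)/\sqrt n$. The only change to the proofs is that the recursion (7) in Appendix A starts from $Y_0=\mu(x)$. ∎

Some tuning is necessary. On a sphere of fixed radius greater than $r$, with the same $\sigma_w$, all squared norms follow one diverging orbit of $V$ through any fixed number of layers. Proposition 11 then gives $f_L(x)/f_L(x')\to1$ in probability at the depths of Theorem 6.

## 6 Discussion and conclusion

The correlation maps of GELU and ELU networks have the same fixed point structure, yet only the GELU network escapes degeneracy. The two are separated by the norm eigenvalue $\lambda_1$. For GELU the width and depth limits do not commute, in contrast with scaled residual networks (Hayou and Yang 2023).

Roberts, Yaida, and Hanin (2022) note the instability of GELU and Swish norms. For critically tuned networks, they identify $L/n$ as the parameter that governs departures from Gaussianity. Our limit is already reached when $L/n\to0$. For ReLU networks of finite width, Jakub and Nica (2024) and Li and Nica (2024) describe how the angles collapse. Matzberger and Prochno (2026) use the fact that nearly parallel signals undergo nearly equal changes of length, at depths $o(n)$. Proposition 11 rests on the same fact, but needs it at exponential depth and for activations that are not homogeneous.

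The conversion of small noise near a repelling fixed point into a random initial condition is a known principle. Appendix A follows the two-stage strategy that Chigansky, Jagers, and Klebaner (2018) and Baker et al. (2018) use for population models. In our setting the initial condition is a random field that carries information the kernel has lost, and the main work is to show that the later layers preserve it. The sign symmetrisation in Appendix B is taken from Hanin and Nica (2020). The length estimate there is a spherical counterpart of the Euclidean results of Hanin, Jeong, and Rolnick (2022).

Our results concern finite-dimensional distributions and give no rate in $n$. They do not cover hidden biases, the case $\lambda_1=1$, or training by gradient descent. Layer normalisation discards the norms, and so removes the mechanism.

## A Leaving the fixed point

Write $\lambda=\lambda_1$ and $\tau_l=\lambda^l/\sqrt n$.

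### A.1 Proof of Proposition 10

Define
$$
Y_l(x)=\frac{q_l(x)-q_*}{\tau_l},\qquad\eta_l(x)=\sqrt n\,\big(q_l(x)-V(q_{l-1}(x))\big).
$$
Given $\mathcal F_{l-1}$, the variable $\eta_l$ is centred, and its variance is bounded when $q_{l-1}$ is bounded. For $q_{l-1}$ near $q_*$, Taylor's theorem gives
$$
Y_l=Y_{l-1}+\lambda^{-l}\eta_l+O(\tau_{l-1}Y_{l-1}^2),\qquad Y_0=0. \tag{7}
$$

Fix $x$, put $A=\tau_J^{-1/3}\to\infty$, and let $T$ be the first $l$ with $|Y_l|>A$. For $l\le J$ with $l<T$ we have $|q_l-q_*|\le\tau_J^{2/3}$. The error terms in (7) up to time $T\wedge J$ sum to at most $CA^2\tau_J=C\tau_J^{1/3}$. The martingale $M_l=\sum_{j\le l\wedge T}\lambda^{-j}\eta_j$ satisfies
$$
\mathbb E(M_J-M_k)^2\le C\lambda^{-2k}\qquad(0\le k\le J). \tag{8}
$$
For large $n$, $T\le J$ implies $|M_J|\ge A/2$, and by (8) this has probability $O(A^{-2})$. This proves the first claim, and shows that $Y_J-M_J\to0$ in probability.

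Now fix $l$ and a finite set of inputs. Given $\mathcal F_{l-1}$, the vector $\eta_l$ is a normalised sum of $n$ independent, identically distributed, centred vectors. Their covariance is continuous in $K_{l-1}$, and their third moments are locally bounded in $K_{l-1}$. Also $K_{l-1}\to q_*\kappa^{\circ(l-1)}(u)$ in probability. The conditional characteristic function of $\eta_l$ therefore converges in probability to that of a centred Gaussian vector with covariance $\gamma(\kappa^{\circ(l-1)}(u))$.

By successive conditioning, $\eta_1,\dots,\eta_k$ converge jointly to independent Gaussian vectors with these covariances. Letting $k\to\infty$ and using (8) gives $Y_J\Rightarrow G$. ∎

### A.2 Proof of Theorem 7

**Lemma 15.** *There is a continuous $\varrho$, with $\varrho(0,0)=\rho_*$, such that whenever $(y_k,y_k',\rho_k)\to(y,y',\rho_*)$,*
$$
\mathbf g^{\circ k}(q_*+\lambda^{-k}y_k,\ q_*+\lambda^{-k}y'_k,\ \rho_k)\to\big(\Psi(y),\Psi(y'),\varrho(y,y')\big).
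$$

*Proof.* Since $\Psi'(0)=1$, we can write $q_*+\lambda^{-k}y_k=\Psi(\lambda^{-k}\tilde y_k)$ with $\tilde y_k\to y$, and likewise for $y_k'$. Put $H_j=g_3(\Psi(\lambda^{-j}y),\Psi(\lambda^{-j}y'),\cdot)$ and $P_k(y,y',\cdot)=H_1\circ\dots\circ H_k$. Then
$$
\mathbf g^{\circ k}\big(\Psi(\lambda^{-k}y),\Psi(\lambda^{-k}y'),\rho\big)=\big(\Psi(y),\Psi(y'),P_k(y,y',\rho)\big).
$$
Restrict $(y,y')$ to a compact set. By (T), there is $j_0$ such that $H_j$ is a $1$-Lipschitz map of $I$ into itself for $j\ge j_0$. By (1), the remaining $H_j$ are uniformly Lipschitz on $[-1,1]$. So $P_k$ is Lipschitz in $\rho\in I$, uniformly in $k,y,y'$. For large $k$ it follows that
$$
|P_{k+1}(y,y',\rho_*)-P_k(y,y',\rho_*)|\le C|H_{k+1}(\rho_*)-\rho_*|\le C\lambda^{-k}.
$$
Thus $P_k(\cdot,\cdot,\rho_*)$ converges locally uniformly to a continuous $\varrho$, and $P_k(\tilde y_k,\tilde y_k',\rho_k)\to\varrho(y,y')$. At $y=y'=0$ every $H_j$ equals $\kappa$, so $\varrho(0,0)=\rho_*$. ∎

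To prove the theorem, fix a finite set of inputs. For each fixed $k$, (4) and continuity show that $k$ random layers approximate $\mathbf g^{\circ k}$ in probability, uniformly over starting states with squared norms in $[q_*/2,2q_*]$. We can therefore let $k=k_n\to\infty$ so slowly that this remains true and $k\le L/2$.

Put $J=L-k$. Then $J\to\infty$, $J=O(\log n)$ and $\tau_J\to0$. Proposition 10 and Lemma 8 give
$$
q_J(x)=q_*+\lambda^{-k}\tau_LY_J(x),\qquad\tau_LY_J\Rightarrow tG,\qquad\rho_J(x,x')\to\rho_*\ \text{in probability}.
$$
By the choice of $k$, $\mathbf s_L-\mathbf g^{\circ k}(\mathbf s_J)\to0$ in probability for each pair of inputs. Lemma 15 and the extended continuous mapping theorem finish the proof. ∎

## B Proof of Proposition 11

### B.1 One homogeneous layer

Let $X,X'\in\mathbb R^n$ be the images, under a standard Gaussian matrix, of two unit vectors at angle $\theta$. Put
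$$
N=\sigma_wn^{-1/2}\|\varphi(X)\|,\qquad N'=\sigma_wn^{-1/2}\|\varphi(X')\|,\qquad\tilde\theta=\angle\big(\varphi(X),\varphi(X')\big).
$$
For a small fixed $\delta>0$, let $\mathcal A$ be the event that

- $\varphi(X)$ and $\varphi(X')$ each have at least $\delta n$ non-zero coordinates, and
- $\varphi$ vanishes at no non-zero point of $\operatorname{span}(X,X')$.

**Lemma 16.** *One can choose $\delta$, $\beta>1$ and $c_0>0$ so that the following hold for all large $n$, uniformly in $\theta\in[0,\pi]$.*

*(a) $\mathbb P(\mathcal A^c)\le\pi_n$, where $\pi_n=0$ if $a>0$, and $\pi_n=o(b^{-n})$ if $a=0$.*

*(b) $\mathbb E[N^{-8};\mathcal A]\le C$ and $\mathbb E[N^{-2};\mathcal A]\le\beta^{-4}$.*

*(c) $\Lambda=\mathbf 1_{\mathcal A}\log(N/N')$ satisfies $\mathbb E\Lambda=0$ and $\mathbb E\Lambda^2\le C\theta^2/n$.*

*(d) $\mathbb E[\sqrt{\tilde\theta};\mathcal A]\le(1-c_0/n)\sqrt\theta$.*

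*In addition:*

*(e) For each $\varepsilon>0$ there is $\zeta\in(0,1)$ such that $\mathbb E[\sqrt{\tilde\theta};\mathcal A]\le(1-\zeta)\sqrt\theta$ for all $\theta\ge\varepsilon$ and all $n\ge n_0(\varepsilon)$.*

*Proof.* (a) This is clear when $a>0$. When $a=0$, the number $m$ of non-zero coordinates of $\varphi(X)$ is $\operatorname{Bin}(n,1/2)$. Since $b<2$, we have $\mathbb P(m<\delta n)=o(b^{-n})$ for small $\delta$.

A plane through the origin meets at most $2n$ open orthants. By sign symmetry, $\operatorname{span}(X,X')$ meets the negative one with probability at most $2n2^{-n}$. It almost surely does not meet the closed negative orthant away from $0$ without meeting the open one.

(b) If $a=0$, then given $m$ we have $\|\varphi(X)\|^2\sim\chi^2_m$. If $a>0$, then $m=n$ and $\|\varphi(X)\|^2\ge a^2\|X\|^2$. Since $\mathbb E(\chi_m^2)^{-4}=O(m^{-4})$, in both cases $\mathbb E[N^{-8};m\ge\delta n]\le C$. Also $N^2\to c$ in probability. Uniform integrability gives $\mathbb E[N^{-2};m\ge\delta n]\to1/c<1$.

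(c) The mean vanishes because $X$ and $X'$ are exchangeable and $\mathcal A$ is symmetric. The difference $N^2-N'^2$ is an average of $n$ independent centred variables with $L^4$ norm $O(\theta)$. Hence $\mathbb E(N^2-N'^2)^4\le C\theta^4/n^2$. On $\mathcal A$ we have $|\Lambda|\le|N^2-N'^2|/\min(N^2,N'^2)$. Apply Cauchy–Schwarz and (b).

(e) Uniformly in $\theta$, $\cos\tilde\theta$ converges in probability to the normalised leaky ReLU kernel
$$
\cos\theta+\frac{(1-a)^2}{\pi(1+a^2)}(\sin\theta-\theta\cos\theta).
$$
This exceeds $\cos\theta$ on $(0,\pi]$. The claim follows by compactness of $[\varepsilon,\pi]$.

(d) The case $\theta=0$ is trivial, so by (e) we may assume $0<\theta\le\pi/4$. Let $\hat\theta=\angle(X,X')$. We prove that
$$
\mathbb E\sqrt{\hat\theta}\le(1-c_0/n)\sqrt\theta,\qquad\mathbb E[\tilde\theta\,\mathbf 1_{\mathcal A}\mid\hat\theta]\le\hat\theta. \tag{9}
$$
Conditional Jensen's inequality then gives (d).

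*The linear step.* Let $\mathbf w$ be an independent standard Gaussian vector. The probability that $\mathbf w^\top X$ and $\mathbf w^\top X'$ differ in sign is $\mathbb E\hat\theta/\pi$, by conditioning on $(X,X')$. It is also $\theta/\pi$, by conditioning on $\mathbf w$. Hence $\mathbb E\hat\theta=\theta$, and so
$$
\mathbb E\sqrt{\hat\theta/\theta}=1-\tfrac12\,\mathbb E\Big(1-\sqrt{\hat\theta/\theta}\Big)^2. \tag{10}
$$
Resolving $X'$ along $X$ gives $\cot\hat\theta=(\chi_n\cot\theta+Z)/\chi_{n-1}$, where the two chi variables and the standard Gaussian $Z$ are independent. By the central limit theorem, the event
$$
\{Z\ge0,\ \chi_n\ge(1+n^{-1/2})\chi_{n-1}\}
$$
has probability bounded away from zero. On it, $\cot\hat\theta\ge(1+n^{-1/2})\cot\theta$. Since $d\log\tan t/d\log t\le\pi/2$ on $(0,\pi/4]$, this implies $\hat\theta/\theta\le(1+n^{-1/2})^{-2/\pi}$. Substituting in (10) gives the first bound in (9).

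*The activation step.* The Gram–Schmidt frame $(\mathbf e_1,\mathbf e_2)$ of $(X,X')$ is uniformly distributed and independent of $\hat\theta$. Put $\mathbf e(t)=\mathbf e_1\cos t+\mathbf e_2\sin t$. On $\mathcal A$, the curve $\varphi(\mathbf e(t))/\|\varphi(\mathbf e(t))\|$, $0\le t\le\hat\theta$, is Lipschitz and joins the directions of $\varphi(X)$ and $\varphi(X')$. Its length is therefore at least $\tilde\theta$.

For almost every $t$, its speed is $\omega(D_t\mathbf e(t),D_t\mathbf e'(t))$, where
$$
D_t=\operatorname{diag}\varphi'(\mathbf e(t)),\qquad\omega(\mathbf y,\mathbf z)=\frac{\sqrt{\|\mathbf y\|^2\|\mathbf z\|^2-(\mathbf y^\top\mathbf z)^2}}{\|\mathbf y\|^2},\qquad\omega(0,\mathbf z)=0 .
$$
Each $(\mathbf e(t),\mathbf e'(t))$ is a uniform frame. It is thus enough to show that $\mathbb E\,\omega(D_0\mathbf e_1,D_0\mathbf e_2)\le1$.

Multiply the frame by an independent diagonal matrix of uniform signs. This preserves its law. The sign matrix commutes with diagonal matrices and does not change $\omega$. Given the original frame, the new $D_0$ has a uniform diagonal in $\{a,1\}^n$. So we may compute the expectation with $D_0$ independent of the frame. For a fixed diagonal matrix $D$,
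$$
\mathbb E\,\omega(D\mathbf e_1,D\mathbf e_2)=\frac1{2\pi}\,\mathbb E\int_0^{2\pi}\omega\big(D\mathbf e(t),D\mathbf e'(t)\big)\,dt .
$$
The integral is the angle swept out by the centred ellipse $D\mathbf e(t)$. It equals $2\pi$ if the ellipse spans a plane, and $0$ otherwise. This proves the second bound in (9). ∎

### B.2 Many layers

Parts (a) and (b) with $\theta=0$, and Markov's inequality, give
$$
\mathbb P(\|\mathbf v_J\|\le y)\le J\pi_n+y^2\beta^{-4J}\to0
$$
for every $y>0$. This is the first claim of Proposition 11.

For the second claim, let $\theta_j=\angle(\mathbf h_j,\mathbf v_j)$. Apply §B.1, conditionally on the earlier layers, to
$$
X_j=W_j\mathbf h_{j-1}/\|\mathbf h_{j-1}\|,\qquad X_j'=W_j\mathbf v_{j-1}/\|\mathbf v_{j-1}\|,
$$
and index the resulting objects by $j$. Put $\Pi_j=N_1\cdots N_j$. Let $T$ be the first $j\ge1$ at which $\mathcal A_j$ fails or $\Pi_j<M^{-1/2}\beta^j$. All estimates below are uniform in $\mathbf h_0$ and $\mathbf v_0$.

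*Step 1: comparison of the two activations.* Since $\psi-\varphi$ is bounded,
$$
\Big\|\mathbf h_j-\|\mathbf h_{j-1}\|\,\sigma_wn^{-1/2}\varphi(X_j)\Big\|\le C. \tag{11}
$$
In particular $\big|\|\mathbf h_j\|-N_j\|\mathbf h_{j-1}\|\big|\le C$. Dividing by $\Pi_j$ and summing gives, for $j<T$,
$$
\left|\frac{\|\mathbf h_j\|}{\|\mathbf h_0\|\Pi_j}-1\right|\le\frac CM\sum_{i\le j}\Pi_i^{-1}\le\frac C{\sqrt M}. \tag{12}
$$
For large $M$ the right side is at most $1/2$. So $\mathbf h_j$ and $\mathbf v_j$ are non-zero for $j<T$, and the construction is well defined up to time $T$. Moreover, the error in (11), relative to the length of the vector being subtracted, is at most $2C/(M\Pi_j)\le2CM^{-1/2}\beta^{-j}$. Hence
$$
\theta_j\le\tilde\theta_j+C\beta^{-j}\qquad(1\le j<T). \tag{13}
$$

*Step 2: the stopping time.* By (b), $\mathbb E[\Pi_j^{-2};T\ge j,\mathcal A_j]\le\beta^{-4j}$. By (a) and Markov's inequality,
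$$
\mathbb P(T\le J)\le J\pi_n+\sum_{j\ge1}M^{-1}\beta^{2j}\beta^{-4j}\le C/M+o(1). \tag{14}
$$

*Step 3: the angles.* Fix $\varepsilon>0$, and put
$$
A_j=\mathbb E[\sqrt{\theta_j};\,T>j],\qquad B_j=\mathbb E[\sqrt{\theta_j};\,\theta_j\ge\varepsilon,\,T>j].
$$
The square root is subadditive. So (13), (d) and (e) give, for large $n$,
$$
A_j\le(1-c_0/n)A_{j-1}+C\beta^{-j/2},\qquad A_j\le A_{j-1}-\zeta B_{j-1}+C\beta^{-j/2}.
$$
Summing over $j$ yields
$$
\sum_jA_j\le Cn,\qquad\sum_jB_j\le C/\zeta, \tag{15}
$$
with $C$ independent of $\varepsilon$. Since $B_j\ge A_j-\sqrt\varepsilon$, the second recursion also gives
$$
A_j-\sqrt\varepsilon\le(1-\zeta)(A_{j-1}-\sqrt\varepsilon)+C\beta^{-j/2}.
$$
Thus $\limsup_nA_J\le\sqrt\varepsilon$. As $\varepsilon$ is arbitrary, $\theta_J\mathbf 1_{T>J}\to0$ in probability.

*Step 4: the ratio of the norms.* By (c), $\Xi=\sum_{j\le J}\mathbf 1_{T\ge j}\Lambda_j$ is a sum of martingale differences. By (c) and (15),
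$$
\mathbb E\,\Xi^2\le\frac Cn\sum_j\mathbb E[\theta_j^2;T>j]\le\frac Cn\sum_j\big(\varepsilon^{3/2}A_j+\pi^{3/2}B_j\big)\le C\varepsilon^{3/2}+\frac C{\zeta n}.
$$
So $\Xi\to0$ in probability. On $\{T>J\}$ we have $\Xi=\log(\Pi_J/\|\mathbf v_J\|)$.

On this event, the angle between $\mathbf h_J/\|\mathbf h_0\|$ and $\mathbf v_J$ is $o_{\mathbb P}(1)$ by Step 3. The ratio of their lengths is $1+O(M^{-1/2})+o_{\mathbb P}(1)$ by (12) and Step 4. Together with (14), this proves the proposition. ∎

## C Non-degenerate priors and posteriors

### C.1 Proof of Proposition 12

By Mehler's formula, $\gamma$ is a power series with non-negative coefficients. Since $(\psi^2)'$ grows at most linearly and is not zero, $0<\gamma'(1)<\infty$. Put $\Gamma_l=\gamma\circ\kappa^{\circ l}$.

*Continuity.* For $0<s<\min(1,\nu)$,
$$
\Gamma(1)-\Gamma(u)\le C\sum_l\lambda_1^{-2l}\min\{1,\lambda_3^l(1-u)\}\le C(1-u)^s .
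$$
Kolmogorov's criterion gives a continuous version of $G$.

*Support.* Since $\psi^2$ is not affine, $\gamma$ has a positive coefficient of some degree $j\ge2$. The series $\kappa$ has infinitely many positive coefficients, and both parities occur. So the power $\kappa(u)^j$, and hence $\Gamma$, has infinitely many positive coefficients of each parity.

The reproducing kernel Hilbert space of $\Gamma$ contains every homogeneous polynomial whose degree carries a positive coefficient. Restricted to the sphere, these span all polynomials. The support of a centred Gaussian measure on $C(\mathcal X)$ is the closure of this space, which is therefore $C(\mathcal X)$.

*Smoothness.* We use moments of the angular spectrum, as Di Lillo et al. (2024) do for iterated kernels. Rescale $\mathcal X$ to the unit sphere with its uniform probability measure. Let $\{\phi_i\}$ be an orthonormal basis of spherical harmonics, with $-\Delta\phi_i=\omega_i\phi_i$. Write
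$$
\Gamma_l(x^\top x')=\sum_i\hat\Gamma_{l,i}\,\phi_i(x)\phi_i(x'),\qquad\mathsf m_l=\sum_i\hat\Gamma_{l,i}\,\delta_{\omega_i/\lambda_3^l}.
$$
By the assumption on $\psi$, the functions $\kappa$ and $\gamma$ are smooth on $[-1,1]$. So the $k$th moment of $\mathsf m_l$ is $\lambda_3^{-kl}((-\Delta)^k\Gamma_l)(1)$, where $\Delta$ acts on functions of $u$ by
$$
\Delta F=(1-u^2)F''-(d-1)uF'.
$$
In particular, $\mathsf m_l$ has mass $\gamma(1)$ and first moment $(d-1)\gamma'(1)$. More generally, $(\Delta^kF)(1)$ is a linear combination of the $F^{(j)}(1)$ with $j\le k$.

We claim that $(\kappa^{\circ l})^{(j)}(1)\le C_j\lambda_3^{jl}$. This is clear for $j=1$. For $j\ge2$, Faà di Bruno's formula and induction on $j$ give
$$
(\kappa^{\circ(l+1)})^{(j)}(1)=\lambda_3(\kappa^{\circ l})^{(j)}(1)+O(\lambda_3^{jl}),
$$
and the claim follows because $\lambda_3>1$. The same formula then gives $\Gamma_l^{(j)}(1)\le C_j\lambda_3^{jl}$.

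So each moment of $\mathsf m_l$ is bounded uniformly in $l$. By the Paley–Zygmund inequality, for each $s>0$ the integral $\int t^s\,d\mathsf m_l(t)$ is also bounded away from zero. By (3),
$$
\mathbb E\sum_i\omega_i^s\langle G,\phi_i\rangle^2=\sum_l\lambda_1^{-2(l+1)}\lambda_3^{sl}\int t^s\,d\mathsf m_l(t),
$$
which is finite exactly when $s<\nu$. The coefficients $\langle G,\phi_i\rangle$ are independent centred Gaussians. A sum of their weighted squares is almost surely finite if its mean is finite, and almost surely infinite otherwise. ∎

### C.2 Proof of Proposition 13

Let $F=\xi_0+\xi R(\tau G)$ and $\mathcal L(f)=\int\min\{1,|f-f^\circ|^2\}\,dQ$. For fixed data, the likelihood is a bounded, positive, continuous function of the values at $x_1,\dots,x_m$. Apply Theorem 6 at $x,x_1,\dots,x_m$, and integrate over $x$ by dominated convergence. This gives
$$
\mathbb E[\mathcal L(F_n)\mid\mathcal D_m]\to\mathbb E[\mathcal L(F)\mid\mathcal D_m].
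$$

The map $(\xi_0,\xi,G)\mapsto F$ is continuous into $C(\mathcal X)$. For $M>\|f^\circ\|_\infty$, it sends $(-M,1,\tau^{-1}R^{-1}(f^\circ+M))$ to $f^\circ$. By Proposition 12, $f^\circ$ lies in the support of $F$.

Let $P_f$ be the law of one observation when the target is $f$. Then $\mathrm{KL}(P_{f^\circ},P_f)\le\|f-f^\circ\|_\infty^2/(2\sigma^2)$. So every Kullback–Leibler neighbourhood of $P_{f^\circ}$ has positive prior mass. Under this condition, Schwartz's theorem says that the posterior mass of each weak neighbourhood of $P_{f^\circ}$ tends to one almost surely (Ghosal and van der Vaart 2017, §6.4).

The function $\chi(x,y)=\exp(-(y-f^\circ(x))^2/2)$ is bounded and continuous, and
$$
\int\chi\,dP_{f^\circ}-\int\chi\,dP_f=\frac1{\sqrt{1+\sigma^2}}\int\Big(1-e^{-(f-f^\circ)^2/(2+2\sigma^2)}\Big)dQ\ \ge\ \mathcal L(f)/C .
$$
Hence for each $\varepsilon>0$, the posterior mass of $\{\mathcal L\le\varepsilon\}$ tends to one almost surely. Since $\mathcal L\le1$, the result follows. ∎
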